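# Counterfactual Non-Identification Under Monotonicity Constraints: A Proof by One Parity Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonicity assumptions can identify counterfactual probabilities that a causal diagram alone leaves undetermined. Maiti, Plečko, and Bareinboim gave an algorithm, M-REDUCE, that uses such assumptions to rewrite counterfactual factors as interventional quantities. Their main theorem is its completeness: a factor on which it fails is not identifiable. We give a short, self-contained proof that covers every kind of failure with one construction. Switches are attached to a few terms of the factor, and two models differ only in the parity of the switches. The factor depends on all of the switches, while an observation misses at least one. The construction also determines which factors remain non-identifiable when every experiment is available.

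## 1 Introduction

Counterfactual questions compare the behavior of one unit under incompatible conditions. They occupy the third layer of the Pearl Causal Hierarchy, whereas data usually come from the first two (Bareinboim et al. 2022). Identification algorithms bridge this gap using a causal diagram (Shpitser and Pearl 2007; Correa, Lee, and Bareinboim 2021). More can be identified when some mechanisms are monotone, as the local average treatment effect shows (Imbens and Angrist 1994).

Maiti, Plečko, and Bareinboim (2025), henceforth MPB, combined these two sources of information in the algorithm M-REDUCE. Their Theorem 2 says that it fails only on non-identifiable factors. Their proof (Appendix B.7), the only earlier one we know of, has a separate argument for each of three kinds of failure. It uses two families of mechanisms, up to three models at a time, five tables of cases, and a count of ternary assignments along a path. The following example shows the idea that replaces all of this.

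**Example 1 (Joint compliance).** *Let $T,X,Y$ be binary, with positive monotonic edges $T\to X$ and $T\to Y$, and with $X\leftrightarrow Y$. Consider $P(X_0=0,X_1=1,Y_0=0,Y_1=1)$. Let $T$ be an independent fair bit, and put*

$$X=T\vee S_1,\qquad Y=T\wedge\neg S_2 .$$

*The switches $S_1,S_2$ are fair bits, equal in one model and opposite in the other. Only $S_1$ matters when $T=0$, and only $S_2$ matters when $T=1$, so no experiment separates the models. The queried event is $S_1=S_2=0$. Its probability is $1/2$ in the first model and $0$ in the second.*

Our contributions are the following.

(i) We show that terms of a simplified factor can be switched off without violating monotonicity or disturbing other terms (Lem. 1).

(ii) We deduce MPB's theorem from a single construction, valid for every diagram and all edge signs, with strictly positive distributions (Thm. 1).

(iii) We determine exactly when the conclusion extends from observational data to all experiments (Prop. 3).

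The proofs are in Appendix A and rely on no outside result.

**Preliminaries.** Let $G$ be an acyclic causal diagram on a finite set $\mathbf V$. As in Correa, Lee, and Bareinboim (2021), domains are finite. We write $D(V)=\{0,\dots,m_V\}$ with $m_V\ge1$. A set $M$ of monotonicity constraints gives signs to some directed edges. For assignments $\mathbf s,\mathbf t$ to $Pa(V)$, write $\mathbf s\preceq\mathbf t$ if every parent $T$ satisfies

- $\mathbf s(T)\le\mathbf t(T)$ when $T\to V$ is positive,
- $\mathbf s(T)\ge\mathbf t(T)$ when it is negative,
- $\mathbf s(T)=\mathbf t(T)$ when it is unsigned.

A function from parent assignments to $D(V)$ obeys $M$ exactly when it preserves this partial order. We call such functions *admissible* and denote their set by $\mathcal A_V$.

A *model* for $\langle G,M\rangle$ has independent exogenous variables and computes from them a random function $F_V\in\mathcal A_V$ for each $V$. Two variables may share an exogenous variable only if a bidirected edge joins them. For a parent assignment $\mathbf t$, the potential response is $V_{\mathbf t}=F_V(\mathbf t)$. If $\mathbf v$ is an assignment to $\mathbf V$ that agrees with the intervention $\mathbf X=\mathbf x$, then

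$$P_{\mathbf x}(\mathbf v)=P\big(F_V(\mathbf v|_{Pa(V)})=\mathbf v(V)\text{ for all }V\notin\mathbf X\big).\tag{1}$$

The case $\mathbf X=\emptyset$ is the observational distribution.

A *term* is an event $V_{\mathbf t}=w$, where the *subscript* $\mathbf t$ assigns all parents of $V$. A *ctf-factor* is the probability $P(E)$ of a conjunction $E$ of distinct terms. Its *c-components* are the classes connected by bidirected paths in the subgraph induced by the variables that have a term. A c-component is *inconsistent* if its terms give some variable two different values, either in two subscripts or in a subscript and as the value of a term.

MPB assume that the variables responsible for inconsistencies are binary. We need only the following part of that assumption, and keep it throughout: *a variable that occurs with two subscripts $\mathbf s\prec\mathbf t$ is binary.*

Following the convention of MPB (Sec. 2), a factor is *non-ID* if two models with the same observational distribution give it different values.

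**Related Works.** The algorithm, its two rules, and the division of its failures into three kinds are due to MPB. Parity along a bidirected path comes from Shpitser and Pearl (2007, Lem. 8). There each variable is the parity of its parents, so the mechanisms are not monotone. We let the parity bits change single entries of a monotone function instead. When both switches belong to one variable, this is the four-function perturbation in MPB's proof of their Lemma 6. Their construction for long paths also compares neighboring exogenous variables. Treating mechanisms as random functions goes back to Balke and Pearl (1994). Koch and Imai (2026) give a matrix criterion for identifying the joint law of potential outcomes under support restrictions such as monotonicity. Park and Lee (2026) prove completeness for counterfactual identification over Markov equivalence classes, without shape constraints.

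## 2 Switching Counterfactual Terms under Monotonicity

Let $V$ be binary and $\mathbf s\prec\mathbf t$. The inequality $V_{\mathbf s}\le V_{\mathbf t}$ gives MPB's two rules.

1. **Simplification Rule.** The term $V_{\mathbf t}=0$ implies $V_{\mathbf s}=0$, and $V_{\mathbf s}=1$ implies $V_{\mathbf t}=1$. If both terms of such a pair are present, drop the implied one.
2. **Difference Rule.** The terms $V_{\mathbf s}=0,V_{\mathbf t}=1$ can be rewritten in two forms, one using only the value $1$ and one using only the value $0$:

$$\mathbb 1\{V_{\mathbf s}=0,V_{\mathbf t}=1\}=\mathbb 1\{V_{\mathbf t}=1\}-\mathbb 1\{V_{\mathbf s}=1\}=\mathbb 1\{V_{\mathbf s}=0\}-\mathbb 1\{V_{\mathbf t}=0\}.\tag{2}$$

Both rules hold unit by unit, so they are sound inside any factor.

**Definition 1 (Reduced factor).** *A ctf-factor is* impossible *if it has terms $V_{\mathbf s}=w$ and $V_{\mathbf t}=w'$ with $\mathbf s\preceq\mathbf t$ and $w>w'$. It is* reduced *if it is not impossible and the Simplification Rule does not apply.*

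In a reduced factor, distinct terms of a variable have distinct subscripts. Moreover, since the value pairs $(1,0)$, $(0,0)$ and $(1,1)$ are excluded,

$$\text{terms }V_{\mathbf s}=w,\ V_{\mathbf t}=w'\text{ with }\mathbf s\prec\mathbf t\quad\text{have}\quad w=0,\ w'=m_V.\tag{3}$$

**Lemma 1 (Switching Lemma).** *In a reduced factor, let $A$ be a possibly empty set of pairwise incomparable subscripts of terms of $V$. Some $f_V\in\mathcal A_V$ satisfies all terms of $V$ and remains admissible however its values on $A$ are changed.*

## 3 Completeness of M-REDUCE

We restate the algorithm, with the line numbers of MPB's Algorithm 2 in parentheses. A factor with unspecified values is a table of probabilities, and it is non-ID as soon as one entry is. Lines 2–6 only enumerate such values, so we describe the treatment of one entry.

**Algorithm 1: M-REDUCE (MPB)**

1. (8–9) Discard the factor if it is impossible. Otherwise apply the Simplification Rule until it is reduced.
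2. (10) FAIL if some variable has two terms with incomparable subscripts.
3. (11) FAIL if terms of two distinct variables in one c-component give different values to a common parent.
4. (13–20) Visit the variables in reverse topological order. In each current factor where the Difference Rule applies to $V$, use the form of Eq. 2 whose value matches the value of $V$ in the subscripts of its children in the same c-component. Use either form if there is no such child. FAIL if neither form fits.
5. (21–23) FAIL if a resulting factor has an inconsistent c-component. Otherwise return the signed sum of the resulting factors.

Every failure can be traced to the reduced factor produced by Step 1.

**Definition 2 (Conflict).** *A* conflict *in a reduced factor is one of the following:*

*(a) two terms of one variable with incomparable subscripts;*

*(b) terms of two distinct variables in one c-component that give different values to a common parent;*

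*(c) a term $Z_{\mathbf s}=z$ that is the only term of $Z$, together with a term $W_{\mathbf t}=w$ of a child of $Z$ in the same c-component, such that $\mathbf t(Z)\neq z$.*

**Lemma 2.** *If* M-REDUCE *fails, the reduced factor has a conflict.*

**Theorem 1 (MPB, Thm. 2).** *Every ctf-factor on which* M-REDUCE *fails is non-ID. More precisely, two models for $\langle G,M\rangle$ on the given domains have the same strictly positive observational distribution and give the factor different values. For a conflict of type (a) or (b), they agree on every interventional distribution. For type (c), they agree on every $P_{\mathbf x}$ with $Z\notin\mathbf X$.*

### 3.1 Identification from All Experiments

The condition $Z\notin\mathbf X$ cannot be dropped in general. The following supplement, which is not needed for Thm. 1, gives the exact boundary.

**Proposition 3.** *A reduced factor is identifiable from the family of all distributions $P_{\mathbf x}$, including the observational one, if and only if each of its conflicts is of type (c) with $Z$ binary.*

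## 4 Conclusions

Monotonicity enters the construction only through the Switching Lemma. The rest uses the fact that the parity of uniform bits cannot be detected when one bit is hidden. The same argument is therefore available for any other shape constraint that admits a switching lemma.

## A Proofs

### A.1 Proof of Lem. 1

With $\max\emptyset=0$, define

$$f_V(\mathbf t)=\begin{cases}m_V&\text{if }\mathbf t\succ\mathbf a\text{ for some }\mathbf a\in A,\\ \max\{w:\ V_{\mathbf s}=w\text{ is a term and }\mathbf s\preceq\mathbf t\}&\text{otherwise.}\end{cases}$$

This is the maximum of two order-preserving functions, so it is admissible.

Let $V_{\mathbf t}=w$ be a term. If another term of $V$ has its subscript strictly below $\mathbf t$, then $w=m_V$ by Eq. 3, and either clause gives $f_V(\mathbf t)=w$. Otherwise the second clause applies, and the maximum is over $w$ alone. Thus $f_V$ satisfies every term.

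If $\mathbf t\prec\mathbf a\in A$, the first clause cannot apply, because the elements of $A$ are incomparable. Every value in the second clause is $0$ by Eq. 3. So $f_V$ equals $0$ strictly below any point of $A$, and equals $m_V$ strictly above it. A comparable pair contains at most one point of $A$, so no change on $A$ can violate the order. ∎

### A.2 Proof of Lem. 2

Suppose there is no conflict. Then Steps 2 and 3 do not fail. The subscripts of each variable form a chain, so by Eq. 3 the variable has either one term or two terms to which the Difference Rule applies.

Step 4 leaves each visited variable with one term, whose subscript is one of its original subscripts. When it reaches $V$, each child of $V$ in the same c-component therefore has one term. These terms give $V$ the same value, since (b) is absent. Hence a form of Eq. 2 fits whenever one is needed.

Consider a c-component of a resulting factor. Its subscripts agree with one another, since (b) is absent. They agree with the value of each rewritten variable, by the choice of form. They agree with the value of every other variable, since (c) is absent. So Step 5 does not fail. ∎

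### A.3 Proof of Thm. 1

Step 1 does not change the event $E$. By Lem. 2, we may therefore assume that the factor is reduced and has a conflict.

**Marking terms.** We choose variables $Z,W_1,\dots,W_k$ and mark a term $(W_i)_{\mathbf t_i}=w_i$ for each $i$. The paths below are simple and lie in the c-component of the conflict.

- For (a), let $k=2$, mark the two conflicting terms, and put $Z=W_1=W_2$.
- For (b), join the two variables by a path $W_1\leftrightarrow\dots\leftrightarrow W_k$. Mark the conflicting terms at its ends and any one term of each inner variable. Put $Z=W_1$.
- For (c), take a path $Z\leftrightarrow W_1\leftrightarrow\dots\leftrightarrow W_k=W$. Mark the conflicting term of $W$ and any one term of each other $W_i$.

For each $V\in\mathbf V$, take $f_V$ from Lem. 1, with $A$ the set of its marked subscripts. In case (c), $Z$ is unmarked and has one term, so we can and do take $f_Z\equiv z$. Fix values $\bar w_i\in D(W_i)\setminus\{w_i\}$.

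**The two models.** The exogenous variables are fair bits $B_1,\dots,B_{k-1}$ and, for each $V$, a variable $U_V$ uniform on $\mathcal A_V\cup\{\star\}$. All are independent. In model $b\in\{0,1\}$, put

$$B_0=b\cdot\mathbb 1\{U_Z=\star\},\qquad B_k=0,\qquad S_i=B_{i-1}\oplus B_i\quad(1\le i\le k).$$

If $U_V\ne\star$, let $F_V=U_V$. If $U_V=\star$, let $F_V$ be $f_V$ with its value at $\mathbf t_i$ changed to $\bar w_i$ for every $i$ such that $W_i=V$ and $S_i=1$.

These functions are admissible by Lem. 1. For $0<i<k$, the bit $B_i$ is used only by $W_i$ and $W_{i+1}$. The variable $U_Z$ is used only by $Z$ and $W_1$, and every other $U_V$ is private. So both are models for $\langle G,M\rangle$. Every tuple of admissible functions has positive probability. Constant functions are admissible, so both observational distributions are strictly positive.

Condition on a value $\mathbf u$ of $(U_V)_{V\in\mathbf V}$. The functions $F_V$ then depend on $\mathbf S=(S_1,\dots,S_k)$ in the same way in both models. The vector $\mathbf S$ is uniform on the $2^{k-1}$ vectors of parity $B_0$, since these correspond bijectively to $(B_1,\dots,B_{k-1})$. Say that an event *ignores* $S_i$ if flipping $S_i$ does not affect it. Flipping $S_i$ exchanges even and odd vectors, so

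$$\text{given }\mathbf u,\text{ an event that ignores a switch has the same probability in both models.}\tag{4}$$

**The models disagree on the factor.** If $u_{W_i}\neq\star$ for some $i$, then $E$ ignores $S_i$. Otherwise $E$ forces $\mathbf S=\mathbf 0$, which has conditional probability $2^{1-k}$ in model $0$ and at most that in model $1$. Hence $P^0(E\mid\mathbf u)\ge P^1(E\mid\mathbf u)$ for every $\mathbf u$. For $\mathbf u=(\star,\dots,\star)$, the event $E$ is exactly $\mathbf S=\mathbf 0$, and the two probabilities are $2^{1-k}$ and $0$. Therefore $P^0(E)>P^1(E)$.

**The models agree on the data.** Fix $\mathbf x,\mathbf v,\mathbf u$, and let $H$ be the event on the right of Eq. 1. It evaluates each $F_V$ only at $\mathbf v|_{Pa(V)}$, if at all. So $H$ ignores $S_i$ unless $\mathbf v$ agrees with $\mathbf t_i$.

In cases (a) and (b), no $\mathbf v$ agrees with both $\mathbf t_1$ and $\mathbf t_k$, so Eq. 4 applies.

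In case (c), let $Z\notin\mathbf X$. If $u_Z\ne\star$, then $B_0=0$ in both models. If $u_Z=\star$, then $F_Z\equiv z$. So either $H$ is empty, or $\mathbf v(Z)=z\ne\mathbf t_k(Z)$ and $H$ ignores $S_k$.

In all cases $P^0(H\mid\mathbf u)=P^1(H\mid\mathbf u)$. Averaging over $\mathbf u$ gives $P^0_{\mathbf x}(\mathbf v)=P^1_{\mathbf x}(\mathbf v)$. ∎

### A.4 Proof of Prop. 3

**Necessity.** Sec. A.3 covers conflicts (a) and (b). For a conflict (c) with $|D(Z)|\ge3$, mark terms as in case (b), along a path $Z=W_1\leftrightarrow\dots\leftrightarrow W_k=W$. Take every $f_V$ from Lem. 1, and choose $\bar w_1\notin\{z,\mathbf t_k(Z)\}$. As before, $P^0(E)>P^1(E)$.

If $\mathbf v(Z)\neq\mathbf t_k(Z)$, then $H$ ignores $S_k$. Otherwise $H$ ignores $S_1$, because this switch exchanges two values that both differ from $\mathbf v(Z)$. By Eq. 4, the models agree on every $P_{\mathbf x}$.

**Sufficiency.** Distinct c-components use disjoint sets of exogenous variables, so $P(E)$ is a product over c-components. Consider one of them and run Step 4. By the argument of Sec. A.2, this step does not fail. Each resulting factor has one term per variable, and its subscripts agree with one another. The only remaining disagreements are terms $Z_{\mathbf s}=z$, with $Z$ binary, whose children use the value $1-z$. For each such term, substitute

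$$\mathbb 1\{Z_{\mathbf s}=z\}=1-\mathbb 1\{Z_{\mathbf s}=1-z\}$$

and expand. Each product now has one term for each variable of some set $\mathbf C$, and all its values and subscripts agree with a single assignment $\mathbf v$. By Eq. 1, its expectation is $P_{\mathbf x}(\mathbf v)$, where $\mathbf x$ is the restriction of $\mathbf v$ to $\mathbf V\setminus\mathbf C$. ∎

## B Discussion and Further Examples

**Inducing the diagram exactly.** Every admissible function occurs with positive probability in both models. Hence every directed edge is active, and every unsigned edge is non-monotonic. An unused bidirected edge can be given a shared exogenous argument that its endpoints ignore. So Thm. 1 also holds if models must induce exactly $\langle G,M\rangle$.

**Experiments on a binary parent.** Let $Z\to W$ and $Z\leftrightarrow W$, with $Z$ binary. M-REDUCE fails on the left side of

$$P(Z=0,W_{Z=1}=w)=P_{Z=1}(w)-P(Z=1,W=w),$$

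although observations and one experiment determine it. This identifiability is well known (see Shpitser and Pearl 2007, Sec. 1), and Sec. A.4 uses the same device.

MPB's proof of their Lemma 10 also asserts that its two models agree on all interventional distributions. The identity above rules this out. Indeed, their Eqs. 183–186 give $P(W_2=1\mid do(W_1=0))$ the values $1/3$ and $1/3+\epsilon$. Their theorem, under its stated observational convention, is unaffected. Prop. 3 proves the stronger assertion wherever it is true.

**Factors and their sums.** The theorem concerns ctf-factors and does not extend to their marginal sums. Take binary variables with positive edges $X\to A\to Y$ and $X\to B\to Y$, and with $A\leftrightarrow B$. Then

$$P(Y_{X=0}=0,Y_{X=1}=1)=P(Y=1\mid X=1)-P(Y=1\mid X=0)$$

is identifiable. Yet its expansion over the responses of $A$ and $B$ contains the factor

$$P(A_0=0,A_1=1,B_0=0,B_1=1,Y_{00}=0,Y_{11}=1),$$

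which has a conflict of type (b). This is consistent with MPB, who claim only soundness for M-ID, their algorithm for general queries.
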